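\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage[capitalize,noabbrev]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\realset}{\mathbb{R}}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\Eb}[1]{\bar{\mathbb{E}}\left[#1\right]}
\newcommand{\prob}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\giro}{{\tt Giro}}
\newcommand{\givo}{{\tt Givo}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\lse}{lse}

\title{Garbage In, Value Out:\\ Bootstrapping Exploration with Any Reward Model}
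\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that bootstrapping can explore soundly with an arbitrary reward model, even when the contexts are not i.i.d. Our algorithm, $\givo$, subsamples the past contexts and attaches a pseudo reward to the model's \emph{maximum} prediction at each of them. It then makes one weighted least-squares fit and acts greedily. With $K$ arms and any realizable model class of dimension $d$, its $n$-round regret is $\tilde{O}(\sqrt{d (K + d) n / \sigma})$ against an adaptive adversary whose context densities are at most $1 / \sigma$ with respect to an unknown measure. The best earlier rate from model fits that we know of is $n^{3/4}$. We prove an $\Omega(\sqrt{K d n / \sigma})$ lower bound for all algorithms. So, up to logarithms, $\givo$ is optimal in $n$ and $\sigma$, and in all parameters when $d = O(K)$. With i.i.d.\ contexts, it attains the minimax rate $\tilde{O}(\sqrt{K d n})$. We also prove that the placement of the pseudo rewards matters. Every black-box method that only perturbs the data of real arms, and follows a model fitted in advance, has linear regret on some small class.
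\end{abstract}


\section{Introduction}
\label{sec:introduction}

In a \emph{contextual bandit}, a learning agent repeatedly sees a context, pulls one of $K$ arms, and observes the reward of that arm only. The agent generalizes across contexts through a \emph{reward model}, such as a decision tree or a neural network. Tools for fitting such models are widely available. It is much less clear how to explore with them.

\citet{kveton19garbage} advocated a simple recipe: add pseudo rewards to the history, resample it, fit the model, and act greedily. They proved that their algorithm, $\giro$, has logarithmic regret in a Bernoulli bandit. Their motivation was that the recipe can be run with any reward model, but that case was left without an analysis. Later analyses need a model that is close to linear, or assume that the perturbed fit is optimistic often enough (\cref{sec:related work}).

Other exploration strategies handle general models, each under a restriction. \emph{Optimism} needs a small eluder dimension \citep{russo13eluder}, which already fails for very small neural networks \citep{dong21provable}. \emph{Inverse gap weighting} attains $\sqrt{n}$ regret from ordinary regression when the contexts are i.i.d.\ \citep{simchilevi22bypassing}. For other contexts, it needs an online regression algorithm with logarithmic error \citep{foster20beyond}. In general, such an algorithm cannot be built efficiently from offline fits \citep{hazan16computational}.

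Some assumption on the contexts is necessary, since even thresholds cannot be learned against an unrestricted adversary. The standard relaxation of the i.i.d.\ assumption is \emph{smoothness} \citep{rakhlin11online,haghtalab21smoothed}. The context distribution may change in every round, and may react to the agent, but its density with respect to some base measure is at most $1 / \sigma$. In this setting, the best regret from model fits that we know of is of order $n^{3/4}$, whether the base measure is known \citep{block22smoothed} or not \citep{block24performance}.

This paper has four contributions. First, we show that the usual form of the recipe fails for general models, however the data are perturbed. Second, we propose $\givo$, which keeps the recipe but moves the pseudo rewards to a \emph{pseudo arm} that predicts the value of the context. Third, we prove that $\givo$ has $\tilde{O}(\sqrt{d (K + d) n / \sigma})$ regret for any class of dimension $d$ and an unknown base measure, and $\tilde{O}(\sqrt{K d n})$ regret for i.i.d.\ contexts. To our knowledge, a $\sqrt{n}$ rate in the former setting was not known even with unlimited computation. Finally, we prove an $\Omega(\sqrt{K d n / \sigma})$ lower bound.


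\section{Setting}
\label{sec:setting}

We write $[n] = \set{1, \dots, n}$ and $y_+ = \max \set{y, 0}$. The letter $C$ denotes a universal constant that may change between occurrences. The notation $\tilde{O}$ hides factors that are polylogarithmic in $K n / \sigma$. We assume $n \geq 2$ and let $\iota = \log(1 + 4 n / \sigma)$.

The agent has a class $\cF$ of \emph{models}. A model $f$ maps a context $x \in \cX$ and an arm $i$ to $f(x, i) \in [0, 1]$, and its \emph{value} at $x$ is $V_f(x) = \max_i f(x, i)$. In round $t \in [n]$, an adversary that knows everything from the earlier rounds chooses a density $p_t \leq 1 / \sigma$ with respect to a fixed probability measure $\mu$. The agent knows neither $p_t$ nor $\mu$. It sees $x_t \sim p_t$, pulls arm $I_t$, and receives $Y_t \in [0, 1]$. Given all that precedes it, $Y_t$ has mean $f_*(x_t, I_t)$ for an unknown $f_* \in \cF$. The expected $n$-round regret is
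\begin{align*}
  R(n) = \E{\sum_{t = 1}^n \big(V_{f_*}(x_t) - f_*(x_t, I_t)\big)}\,.
\end{align*}
The case $\sigma = 1$ is that of i.i.d.\ contexts. We assume that all maxima and minima over arms and models are attained, and that ties are broken by fixed measurable rules.

Our upper bounds allow infinitely many arms. They only require a representation
\begin{align}
  f(x, i) = \langle \theta_f(x), \phi(x, i) \rangle\,, \quad
  \theta_f(x), \phi(x, i) \in \realset^K\,, \quad
  \|\theta_f(x)\|_2 \leq \sqrt{K}\,, \quad \|\phi(x, i)\|_2 \leq 1\,,
  \label{eq:embedding}
\end{align}
which the agent need not know. With $K$ arms, it always holds with $\phi(x, i)$ equal to the $i$-th unit vector.

A set $\cG \subseteq \cF$ is an \emph{$\eps$-net} on $X \subseteq \cX$ if each $f \in \cF$ has some $f^\circ \in \cG$ with $|f(x, i) - f^\circ(x, i)| \leq \eps$ for all $x \in X$ and all arms. We say that $\cF$ has \emph{dimension} $d \geq 1$ if, for all $m \geq 1$ and $\eps \leq 1 / 2$, it has an $\eps$-net of size at most $(K m / \eps)^d$ on any $m$ contexts. A finite class has dimension $O(\log |\cF|)$. With $K$ arms, the dimension is at most a constant times the pseudo-dimension \citep[Theorem 12.2]{anthony99neural}. So our results cover decision trees and ReLU networks with arbitrary real parameters and outputs clipped to $[0, 1]$.


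\section{Exploration by Refitting}
\label{sec:refitting}

We first ask how far the original recipe can go. A \emph{real-arm fit} takes any finite list of tuples $(w_j, x_j, i_j, y_j)$, with weights $w_j \geq 0$ and labels $y_j \in \realset$, and returns a minimizer of $\sum_j w_j (f(x_j, i_j) - y_j)^2$ over $\cF$.

A \emph{real-arm method} accesses $\cF$ only through such fits. It may design its data sets in any way and inspect the returned models. Before it sees $x_t$, it selects one of the models returned so far, and then it pulls the greedy arm of that model. We also grant it some \emph{free rounds}, in which it pulls any arm. This definition covers contextual $\giro$, any resampling or reweighting of the history, any additive reward noise, and ensembles of such fits.

\subsection{Linear Regret}

\begin{theorem}
\label{thm:linear} Let $k \leq n / 8$ be a positive even integer. Take any real-arm method with at most $k$ free rounds and $e^{k / 72} / 16$ fits. There exist a problem with $K = 2$, i.i.d.\ contexts, and $\log |\cF| = O(k \log n)$, and a tie-breaking rule for the fits, such that $R(n) \geq n / 32$.
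\end{theorem}
\begin{proof}
Let the contexts be uniform on the field with $m$ elements, where $m \in [16 k n, 32 k n]$ is a power of two. Taking one bit of a random polynomial of degree less than $k$ gives a family of $m^k$ sign vectors $z \in \set{\pm 1}^m$. This family is $k$-wise independent and closed under negation.

Each model has $f(x, 1) = 3 / 4$ and $f(x, 2) = (1 + u(x)) / 2$. In a \emph{public} model, $u = z / 3$ for some $z$ in the family, except on at most $2 k$ contexts, where $u$ takes any values in $\set{\pm 1}$. The class consists of all public models and of $f_*$, whose vector $u_*$ is drawn uniformly from $\set{\pm 1}^m$. Rewards are deterministic. Ties are broken by a fixed order in which $f_*$ is last.

Consider a simulated run in which fits are restricted to public models, and arm $2$ pays $0$ outside of the free rounds. This run depends on $u_*$ only through at most $k$ \emph{revealed} contexts. It agrees with the real run until arm $2$ is pulled in a round that is not free, or $f_*$ beats all public models in some fit. The first event has probability at most $2 k n / m \leq 1 / 8$.

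Now fix a fit in the simulated run. Up to a constant, its loss is $\sum_x (w_x u(x)^2 - c_x u(x))$ with $w_x \geq 0$. Since $u(x)^2 \leq u_*(x)^2$, it suffices to find a public $u$ with $\langle c, u \rangle \geq \langle c, u_* \rangle$. Let $u = u_*$ on the revealed contexts. Number the other contexts so that $|c_1| \geq |c_2| \geq \cdots$, let $u(j)$ be the sign of $c_j$ for $j \leq k$, and let $r^2 = \sum_{j > 2 k} c_j^2$.

Write $k = 2 h$. In the $k$-th moment of $\sum_{j > k} c_j z_j$, keep only the terms in which $h$ distinct indices appear twice. These terms add up to at least
\begin{align*}
  \frac{(2 h)!}{2^h h!} \, r^k \geq \left(\frac{\sqrt{k} \, r}{2}\right)^k\,.
\end{align*}
So some $z$ in the family gives $\sum_{j > k} c_j u(j) \geq \sqrt{k} \, r / 6$. The unrevealed signs of $u_*$ are independent of $c$. By Hoeffding's inequality, with probability at least $1 - 2 e^{- k / 72}$, at least $k / 4$ of the first $k$ signs differ from those of $u$, and
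\begin{align*}
  \sum_{j > k} c_j u_*(j)
  \leq \frac{\sqrt{k}}{6} \Big(\sum_{j > k} c_j^2\Big)^{1/2}
  \leq \frac{k |c_k|}{6} + \frac{\sqrt{k} \, r}{6}\,.
\end{align*}
On this event, $u$ gains at least $k |c_k| / 2$ over $u_*$ on the first $k$ contexts, and so $\langle c, u \rangle \geq \langle c, u_* \rangle$.

By a union bound over the fits, with probability at least $3 / 4$, the real run pulls arm $2$ only in free rounds. Pulling arm $1$ costs $1 / 4$ when $u_*(x_t) = 1$. So the regret, averaged over $u_*$, is at least $(n / 2 - k - n / 4) / 4 \geq n / 32$.
\end{proof}

In particular, polynomially many fits do not suffice for a class with $\log |\cF| = O(\log^2 n)$. The wrong models can absorb any perturbation, because they fit it through predictions that are too low to change the greedy arm. Our class has no free intercept per arm, which \citet{kveton19garbage} recommend. With such intercepts, a method can force any arm by shifting all of its labels. This is a way of randomizing the action directly, and \cref{thm:linear} does not apply to it.


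\section{Garbage In, Value Out}
\label{sec:givo}

To avoid the failure above, we let a model profit from a pseudo reward only by raising the prediction of an arm that it would pull.

\subsection{Algorithm $\givo$}

We give the model one extra output, a \emph{pseudo arm} whose prediction is $V_f(x)$. In a neural network, this is a maximum over the output units, and it adds no parameters. All pseudo rewards go to this arm, and they all have the unattainable value $2$. We call the resulting method $\givo$, for \emph{garbage in, value out}. It is shown in \cref{alg:givo}.

\begin{algorithm}[t]
  \caption{$\givo$.}
  \label{alg:givo}
  \begin{algorithmic}[1]
    \State \textbf{Input:} Growth rate of the weights $\lambda \in (0, 1]$
    \For{$t = 1, \dots, n$}
      \State Draw independent $P \sim \mathrm{Unif}[1/4, 1/2]$ and $U \sim \mathrm{Unif}[0, 1]$
      \State Draw $W_1, \dots, W_{t - 1}$ i.i.d.\ from $\mathrm{Ber}(P)$
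      \Comment{Resample past contexts}
      \State $\displaystyle f_t \gets \argmin_{f \in \cF} \sum_{s < t} \big(U + \lambda (t - s)\big) \big(f(x_s, I_s) - Y_s\big)^2 + \sum_{s < t} W_s \big(V_f(x_s) - 2\big)^2$
      \State Observe $x_t$, pull $I_t \gets \argmax_i f_t(x_t, i)$, and observe $Y_t$
    \EndFor
  \end{algorithmic}
\end{algorithm}

Each round makes one least-squares fit on fewer than $2 t$ examples, with non-negative weights and labels in $[0, 2]$. All random variables are drawn afresh in each round, and we write $P_t$ for the value of $P$ in round $t$. The model $f_t$ does not depend on $x_t$.

\subsection{Informal Justification}
\label{sec:informal}

The regret in round $t$ is the sum of the \emph{pessimism} $V_{f_*}(x_t) - V_{f_t}(x_t)$ and the \emph{prediction error} $f_t(x_t, I_t) - f_*(x_t, I_t)$. Under smoothness, the total prediction error is small if the models fit the observed rewards well. The pseudo rewards control the pessimism. The difficulty is that they encourage optimism at past contexts, while the next context may come from another distribution.

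This is why we resample. Suppose that $U$ is fixed and all $W_s = 1$. Take two contexts, so that any sequence is smooth with $\sigma = 1 / 2$. Arms $1$ and $2$ always pay $0.1$ and $0.2$. There are two wrong models. Both are right about arm $1$, and the $j$-th predicts that arm $2$ pays $1$ in context $j$ and $0$ in the other. From round $2$ on, the two have a lower average loss than $f_*$, so one of them is selected. The adversary shows the context in which it predicts $0$, and arm $2$ is never pulled again. Resampling prevents this, because it makes the distribution of $f_t$ insensitive to a typical single context.

The observed rewards need a different treatment. They must have weights as large as about $\sqrt{n}$, and the fit is not stable under the sudden arrival of such an example. So we let the weight of an observation grow with its age. Equivalently, each round adds one copy of the whole history with weight $\lambda$. This copy is known \emph{before} $f_t$ is chosen. Therefore, we can charge $f_t$ for its loss on the copy without any stability argument.

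The variables $U$ and $P$ serve the analysis. Averaging over them lets us compare the fitted model to a Gibbs distribution over models, from which the algorithm never samples.


\section{Analysis}
\label{sec:analysis}

In \cref{sec:optimism}, we show that the models of $\givo$ are optimistic and accurate on average. We derive regret bounds in \cref{sec:regret} and a lower bound in \cref{sec:lower}. We discuss them in \cref{sec:discussion}.

\subsection{Optimism of the Bootstrap}
\label{sec:optimism}

We measure the \emph{gain} of a model at a context, and its \emph{excess loss} on the history, by
\begin{align*}
  g_f(x) & = (2 - V_{f_*}(x))^2 - (2 - V_f(x))^2\,, \\
  L_t(f) & = \sum_{s < t} \ell_s(f)\,, \qquad
  \ell_s(f) = (f(x_s, I_s) - Y_s)^2 - (f_*(x_s, I_s) - Y_s)^2\,.
\end{align*}
The gain is negative exactly when $f$ is pessimistic at $x$.

In \cref{thm:optimism,thm:net}, we assume that $\cF$ has a finite $\eps$-net $\cG$ on all of $\cX$, where $\eps = 1 / (8 n^2)$ and $f_* \in \cG$. We let $\Lambda = 1 + \log |\cG|$. For a finite class, we can take $\cG = \cF$. \cref{thm:main} removes this assumption.

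\begin{theorem}
\label{thm:optimism} For any $\lambda \in (0, 1]$, the models of $\givo$ satisfy
\begin{align*}
  \sum_{t = 1}^n \E{\lambda L_t(f_t) - P_t \, g_{f_t}(x_t)} \leq \lambda n \Lambda + S\,,
\end{align*}
where $S = C \Lambda \iota^2 \sqrt{n / \sigma}$. For i.i.d.\ contexts, the bound holds with $S = C (\sqrt{\Lambda n} + \Lambda \iota)$.
\end{theorem}
\begin{proof}
The proof is in \cref{app:optimism}. We outline it below.
\end{proof}

We track a softmax version of the objective of $\givo$, averaged over the bootstrap. In round $t$, it changes by the gain and the loss of $f_t$, up to a discrepancy $D_t(x_t)$. We show that $D_t$ is small at the \emph{past} contexts in a strong sense: the squares of its positive values sum to $O(\Lambda^2)$, whatever $t$ is. This holds for every history and uses only the resampling. We then use smoothness to move from past contexts to the next one. This is possible because $D_t$ is a mixture of functions that each involve only three models.

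\subsection{Regret of $\givo$}
\label{sec:regret}

\begin{theorem}
\label{thm:net} For any $\lambda \in (0, 1]$, with $S$ as in \cref{thm:optimism}, the regret of $\givo$ is bounded as
\begin{align*}
  R(n) \leq 5 \lambda n \Lambda + \frac{96 K \iota}{\lambda \sigma} + 2 S\,.
\end{align*}
\end{theorem}

Our main result extends this bound to all classes of finite dimension.

\begin{theorem}
\label{thm:main} Let $\cF$ have dimension $d$ and let $\lambda = \min \{1, \sqrt{K / (\sigma d n)}\}$. For any base measure and any adaptive adversary, the regret of $\givo$ is
\begin{align*}
  R(n) = \tilde{O}\left(\sqrt{\frac{d (K + d) n}{\sigma}}\right)\,.
\end{align*}
For i.i.d.\ contexts, $R(n) = \tilde{O}(\sqrt{K d n})$.
\end{theorem}
\begin{proof}
Both theorems are proved in \cref{app:regret}.
\end{proof}

\subsection{Lower Bound}
\label{sec:lower}

\begin{theorem}
\label{thm:lower} Let $K \geq 2$ and $d \geq 1$ be integers, $\sigma \leq 1 / 2$, and $n \geq K d / \sigma$. There is a class of dimension $d$ with $K$ arms on which any algorithm has $R(n) \geq 0.01 \sqrt{K d n / \sigma}$, for some $f_*$, some base measure, and some fixed sequence of densities.
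\end{theorem}
\begin{proof}
The proof is in \cref{app:lower}.
\end{proof}

\subsection{Discussion}
\label{sec:discussion}

When $d = O(K)$, \cref{thm:main,thm:lower} show that the minimax regret is $\sqrt{K d n / \sigma}$ up to logarithms, and that one fit per round attains it. For larger $d$, a gap of $\sqrt{d / K}$ remains. There is no such gap for i.i.d.\ contexts. In that case, \cref{thm:net} with a tuned $\lambda$ gives $O(\sqrt{K n \log |\cF| \log n})$ for any finite class. This matches the lower bound of \citet{agarwal12contextual} up to logarithmic factors in $K$ and $n$.

The $\sqrt{n}$ rate does not depend on tuning. With $\lambda = \sqrt{K / n} \leq 1$, which uses neither $d$ nor $\sigma$, the same proof gives $\tilde{O}((d + 1 / \sigma) \sqrt{K n} + d \sqrt{n / \sigma})$.

Our computational assumption is that the model can be fitted exactly with its pseudo arm. This is a stronger requirement than a real-arm fit, and the objective can be non-convex even for linear models. The earlier $n^{3/4}$ bounds do not need the pseudo arm. \cref{thm:linear} shows that it cannot simply be dropped from a method of our form.


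\section{Related Work}
\label{sec:related work}

Exploration by perturbed histories has been analyzed in linear models \citep{kveton19linear}, generalized linear models \citep{kveton20randomized,janz24exploration}, and nearly linear neural networks \citep{jia22learning}. \citet{ishfaq21randomized} treat classes of small eluder dimension under an anti-concentration assumption. \citet{janz26sharp} give a sharp analysis of linear ensemble sampling and leave nonlinear models open. We make no assumption on the shape of the class. Our form of resampling, with an independent coin per example, was used in bandits by \citet{eckles14thompson}.

Favoring models of high value is an old idea \citep{kumar82new}. The pseudo arm is a least-squares form of the feel-good term of \citet{zhang22feelgood}, who also uses the representation \eqref{eq:embedding}. His algorithm allows arbitrary contexts. However, it samples from a Gibbs distribution and needs a prior that covers the class, which is not available for general infinite classes when $\mu$ is unknown. \citet{liu23maximize} maximize a value-biased objective deterministically, in problems where the value of a model does not change over time. Relative to these works, we add the resampling, the growing weights, and their analysis under changing context distributions. For i.i.d.\ contexts, the optimal rate was already known by other methods \citep{simchilevi22bypassing,xu20upper}; see \citet{qin26taming} for a recent general treatment.

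\citet{block22smoothed} and \citet{haghtalab22oracle} perturb with samples from a known base measure. \citet{block24performance} bound the cumulative squared error of least squares by order $\sqrt{n}$ without knowing that measure. Such error bounds give $n^{3/4}$ regret through the reduction of \citet{foster20beyond}. \citet{blanchard25agnostic} attains $\sqrt{n}$ regret with full information and an unknown base measure, by a covering algorithm. \cref{thm:lower} adapts the threshold constructions from this line of work to bandit feedback.

\citet{buzaglo26oracle} show that a Gaussian perturbation at each observed context gives $\sqrt{n}$ regret in classification with i.i.d.\ contexts and adversarial losses, and $n^{2/3}$ regret with bandit feedback. This is the closest precedent for \cref{thm:optimism}, and we take from it the idea that perturbing the observed contexts is enough for stability. \citet{banihashem26near} attain $\sqrt{n}$ bandit regret with adversarial losses, for i.i.d.\ contexts that the agent can sample. Neither work needs realizability, and so their results are not comparable to ours.

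Our proofs use several known tools. These are the be-the-leader argument \citep{kalai05efficient}, potentials applied separately at each context \citep{xu20upper,xie23role}, the sampling argument behind margin bounds \citep{schapire98boosting}, and the coupling of \citet{haghtalab21smoothed}.


\section{Conclusions}

Resampling a history with pseudo rewards and acting greedily is a sound way to explore with any realizable class of finite dimension, provided that the pseudo rewards are attached to the value of the context. The resulting algorithm is minimax optimal up to logarithms for i.i.d.\ contexts. It keeps $\sqrt{n}$ regret against smoothed adaptive adversaries.

Two questions remain open. The first is whether the factor $\sqrt{d / K}$ between our bounds can be removed. The second is whether a method that is not greedy can attain $\sqrt{n}$ regret under smoothness from real-arm fits alone. We have not evaluated $\givo$ empirically.


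\begin{thebibliography}{99}
\small

\bibitem[Agarwal et~al.(2012)]{agarwal12contextual}
A.~Agarwal, M.~Dud\'ik, S.~Kale, J.~Langford, and R.~Schapire. Contextual bandit learning with predictable rewards. In \emph{AISTATS}, 2012.

\bibitem[Anthony and Bartlett(1999)]{anthony99neural}
M.~Anthony and P.~Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.

\bibitem[Banihashem and Hajiaghayi(2026)]{banihashem26near}
K.~Banihashem and M.~Hajiaghayi. Near-optimal regret for oracle-efficient adversarial contextual bandits. arXiv:2611.17109, 2026.

\bibitem[Blanchard(2025)]{blanchard25agnostic}
M.~Blanchard. Agnostic smoothed online learning. In \emph{STOC}, 2025.

\bibitem[Block et~al.(2022)]{block22smoothed}
A.~Block, Y.~Dagan, N.~Golowich, and A.~Rakhlin. Smoothed online learning is as easy as statistical learning. In \emph{COLT}, 2022.

\bibitem[Block et~al.(2024)]{block24performance}
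A.~Block, A.~Rakhlin, and A.~Shetty. On the performance of empirical risk minimization with smoothed data. In \emph{COLT}, 2024.

\bibitem[Buzaglo and Hazan(2026)]{buzaglo26oracle}
G.~Buzaglo and E.~Hazan. Oracle-efficient online classification with stochastic inputs and adversarial outputs. arXiv:2609.33760, 2026.

\bibitem[Dong et~al.(2021)]{dong21provable}
K.~Dong, J.~Yang, and T.~Ma. Provable model-based nonlinear bandit and reinforcement learning: Shelve optimism, embrace virtual curvature. In \emph{NeurIPS}, 2021.

\bibitem[Eckles and Kaptein(2014)]{eckles14thompson}
D.~Eckles and M.~Kaptein. Thompson sampling with the online bootstrap. arXiv:1410.4009, 2014.

\bibitem[Foster and Rakhlin(2020)]{foster20beyond}
D.~Foster and A.~Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. In \emph{ICML}, 2020.

\bibitem[Haghtalab et~al.(2021)]{haghtalab21smoothed}
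N.~Haghtalab, T.~Roughgarden, and A.~Shetty. Smoothed analysis with adaptive adversaries. In \emph{FOCS}, 2021.

\bibitem[Haghtalab et~al.(2022)]{haghtalab22oracle}
N.~Haghtalab, Y.~Han, A.~Shetty, and K.~Yang. Oracle-efficient online learning for smoothed adversaries. In \emph{NeurIPS}, 2022.

\bibitem[Hazan and Koren(2016)]{hazan16computational}
E.~Hazan and T.~Koren. The computational power of optimization in online learning. In \emph{STOC}, 2016.

\bibitem[Ishfaq et~al.(2021)]{ishfaq21randomized}
H.~Ishfaq, Q.~Cui, V.~Nguyen, A.~Ayoub, Z.~Yang, Z.~Wang, D.~Precup, and L.~Yang. Randomized exploration in reinforcement learning with general value function approximation. In \emph{ICML}, 2021.

\bibitem[Janz et~al.(2024)]{janz24exploration}
D.~Janz, S.~Liu, A.~Ayoub, and C.~Szepesv\'ari. Exploration via linearly perturbed loss minimisation. In \emph{AISTATS}, 2024.

\bibitem[Janz et~al.(2026)]{janz26sharp}
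D.~Janz, A.~Akhavan, and C.~Szepesv\'ari. Sharp analysis of linear ensemble sampling. arXiv:2602.08026, 2026.

\bibitem[Jia et~al.(2022)]{jia22learning}
Y.~Jia, W.~Zhang, D.~Zhou, Q.~Gu, and H.~Wang. Learning neural contextual bandits through perturbed rewards. In \emph{ICLR}, 2022.

\bibitem[Kalai and Vempala(2005)]{kalai05efficient}
A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences}, 2005.

\bibitem[Kumar and Becker(1982)]{kumar82new}
P.~R.~Kumar and A.~Becker. A new family of optimal adaptive controllers for Markov chains. \emph{IEEE Transactions on Automatic Control}, 1982.

\bibitem[Kveton et~al.(2019a)]{kveton19garbage}
B.~Kveton, C.~Szepesv\'ari, S.~Vaswani, Z.~Wen, M.~Ghavamzadeh, and T.~Lattimore. Garbage in, reward out: Bootstrapping exploration in multi-armed bandits. In \emph{ICML}, 2019a.

\bibitem[Kveton et~al.(2019b)]{kveton19linear}
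B.~Kveton, C.~Szepesv\'ari, M.~Ghavamzadeh, and C.~Boutilier. Perturbed-history exploration in stochastic linear bandits. In \emph{UAI}, 2019b.

\bibitem[Kveton et~al.(2020)]{kveton20randomized}
B.~Kveton, M.~Zaheer, C.~Szepesv\'ari, L.~Li, M.~Ghavamzadeh, and C.~Boutilier. Randomized exploration in generalized linear bandits. In \emph{AISTATS}, 2020.

\bibitem[Liu et~al.(2023)]{liu23maximize}
Z.~Liu, M.~Lu, W.~Xiong, H.~Zhong, H.~Hu, S.~Zhang, S.~Zheng, Z.~Yang, and Z.~Wang. Maximize to explore: One objective function fusing estimation, planning, and exploration. In \emph{NeurIPS}, 2023.

\bibitem[Qin and Zhang(2026)]{qin26taming}
H.~Qin and C.~Zhang. Taming the monster every context: Complexity measure and unified framework for offline-oracle efficient contextual bandits. arXiv:2602.09456, 2026.

\bibitem[Rakhlin et~al.(2011)]{rakhlin11online}
A.~Rakhlin, K.~Sridharan, and A.~Tewari. Online learning: Stochastic, constrained, and smoothed adversaries. In \emph{NeurIPS}, 2011.

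\bibitem[Russo and Van~Roy(2013)]{russo13eluder}
D.~Russo and B.~Van~Roy. Eluder dimension and the sample complexity of optimistic exploration. In \emph{NeurIPS}, 2013.

\bibitem[Schapire et~al.(1998)]{schapire98boosting}
R.~Schapire, Y.~Freund, P.~Bartlett, and W.~S.~Lee. Boosting the margin: A new explanation for the effectiveness of voting methods. \emph{Annals of Statistics}, 1998.

\bibitem[Simchi-Levi and Xu(2022)]{simchilevi22bypassing}
D.~Simchi-Levi and Y.~Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. \emph{Mathematics of Operations Research}, 2022.

\bibitem[Xie et~al.(2023)]{xie23role}
T.~Xie, D.~Foster, Y.~Bai, N.~Jiang, and S.~Kakade. The role of coverage in online reinforcement learning. In \emph{ICLR}, 2023.

\bibitem[Xu and Zeevi(2020)]{xu20upper}
Y.~Xu and A.~Zeevi. Upper counterfactual confidence bounds: A new optimism principle for contextual bandits. arXiv:2007.07876, 2020.

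\bibitem[Zhang(2022)]{zhang22feelgood}
T.~Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. \emph{SIAM Journal on Mathematics of Data Science}, 2022.

\end{thebibliography}

\clearpage
\appendix


\section{Proof of \cref{thm:optimism}}
\label{app:optimism}

We use three elementary facts throughout the appendix. First, $|g_f(x)| \leq 3$ and $|g_f(x) - g_{f'}(x)| \leq 3$. Moreover, the net point $f^\circ$ of $f$ satisfies $|g_f(x) - g_{f^\circ}(x)| \leq 4 \eps$ and $|\ell_s(f) - \ell_s(f^\circ)| \leq 2 \eps$.

Second, let $\delta = f(x_t, I_t) - f_*(x_t, I_t)$. Then $\ell_t(f) = \delta^2 - 2 \delta (Y_t - f_*(x_t, I_t))$. So Hoeffding's lemma gives, for $u \in [0, 1]$,
\begin{align}
  \mathbb{E}_{Y_t}\big[e^{- u \ell_t(f)}\big]
  \leq e^{- u \delta^2 + u^2 \delta^2 / 2} \leq e^{- u \delta^2 / 2}\,.
  \label{eq:mgf}
\end{align}

Third, if $\mathbb{E}[e^{X_j}] \leq 1$ for all $j \in [N]$, then $\E{\max_j X_j} \leq \log N$. If instead each $X_j$ is centered and sub-Gaussian with variance proxy $v$, then $\E{\max_j X_j} \leq \sqrt{2 v \log N}$.

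\subsubsection*{Softmax Potential}

Let $P, U, W_1, \dots, W_n$ be distributed as in \cref{alg:givo}, independently of the interaction. Define
\begin{align*}
  Z_t(f) = \sum_{s < t} W_s g_f(x_s) - U L_t(f) - \lambda \sum_{k \leq t} L_k(f)\,.
\end{align*}
Since $\sum_{k \leq t} L_k = \sum_{s < t} (t - s) \ell_s$, this is the negated objective of $\givo$ up to a term that does not depend on $f$. Also, $Z_t(f_*) = 0$. Let $\hat{f}$ maximize $Z_t$ over $\cF$, with the tie-breaking rule of the algorithm. Given the past and $x_t$, the pair $(P, \hat{f})$ has the same distribution as $(P_t, f_t)$.

Let $\lse(Z) = \log \sum_{f \in \cG} e^{Z(f)}$, and let $\rho_t(f) \propto e^{Z_t(f)}$ be the Gibbs distribution on $\cG$. Let $f'$ and $f''$ be independent draws from $\rho_t$. We write $\bar{\mathbb{E}}$ for the expectation over $(P, U, W, f', f'')$, with the interaction held fixed. The round to which $\hat{f}, f', f''$ belong is always clear. Since $|Z_t(f) - Z_t(f^\circ)| \leq 8 n^2 \eps = 1$, we have
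\begin{align}
  \Gamma := \lse(Z_t) - \max_{f \in \cF} Z_t(f) \in [-1, \Lambda - 1]\,.
  \label{eq:gamma}
\end{align}
The \emph{discrepancy} in round $t$ is the function
\begin{align*}
  D_t(x) = \Eb{P \left(g_{f'}(x) - g_{\hat{f}}(x) + (g_{f'}(x) - g_{f''}(x))^2\right)}\,.
\end{align*}

We pass from $Z_t$ to $Z_{t + 1}$ in three steps,
\begin{align*}
  Z_t'(f) = Z_t(f) + W_t g_f(x_t)\,, \quad
  Z_t'' = Z_t' - U \ell_t\,, \quad
  Z_{t + 1} = Z_t'' - \lambda L_{t + 1}\,.
\end{align*}
For the first step, note that $e^y \leq 1 + y + 2 y^2$ for $y \leq 3$. So $\log \sum_f \rho_t(f) e^{g_f(x)}$ is at most the mean of $g_f(x)$ under $\rho_t$ plus twice its variance. Therefore,
\begin{align*}
  \Eb{\lse(Z_t') - \lse(Z_t)}
  = \bar{\mathbb{E}}\Big[P \log \sum_{f \in \cG} \rho_t(f) e^{g_f(x_t)}\Big]
  \leq \Eb{P g_{\hat{f}}(x_t)} + D_t(x_t)\,.
\end{align*}
For the second step, Jensen's inequality and \eqref{eq:mgf} give $\mathbb{E}_{Y_t}[\lse(Z_t'')] \leq \lse(Z_t')$. For the third step, we use the convexity of $\lse$ and its gradient at the \emph{new} point,
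\begin{align*}
  \lse(Z_{t + 1}) \leq \lse(Z_t'') - \lambda \sum_{f \in \cG} \rho_{t + 1}(f) L_{t + 1}(f)\,.
\end{align*}
Now we sum over the rounds. Since $\lse(Z_1) \leq \Lambda$, $L_1 = 0$, and $\lse(Z_n'') \geq Z_n''(f_*) = 0$,
\begin{align}
  \sum_{t = 1}^n \E{\lambda \Eb{L_t(f')} - P_t \, g_{f_t}(x_t)}
  \leq \Lambda + \sum_{t = 1}^n \E{D_t(x_t)}\,.
  \label{eq:potential}
\end{align}

Next we replace $f'$ by $\hat{f}$. Fix $W$ and view all quantities as functions of $U$. The derivative of $\lse(Z_t)$ is $- \sum_f \rho_t(f) L_t(f)$. The function $\max_f Z_t(f)$ is convex, with subgradient $- L_t(\hat{f})$. Integrating over $U \in [0, 1]$ and using \eqref{eq:gamma}, we get
\begin{align}
  \Eb{L_t(\hat{f}) - L_t(f')} = \Eb{\Gamma|_{U = 1} - \Gamma|_{U = 0}} \leq \Lambda\,.
  \label{eq:loss transfer}
\end{align}
By \eqref{eq:potential} and \eqref{eq:loss transfer}, it remains to show that $\Lambda + \sum_t \E{D_t(x_t)} \leq S$.

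\subsubsection*{Discrepancy at Past Contexts}

\begin{lemma}
\label{lem:past} For any round $t$ and any history,
\begin{align*}
  \Big(\sum_{s < t} D_t(x_s)_+^2\Big)^{1/2} \leq 260 \Lambda\,, \qquad
  \sum_{s < t} D_t(x_s) \leq 2 \Lambda + 258 \sqrt{\Lambda (t - 1)}\,.
\end{align*}
\end{lemma}
\begin{proof}
Fix $s < t$, and fix $P$, $U$, and all weights other than $W_s$. Let $A(w)$ and $M(w)$ be the values of $\lse(Z_t)$ and $\max_f Z_t(f)$ when $W_s = w \in [0, 1]$. Then $A'(w)$ and $A''(w)$ are the mean and the variance of $g_{f'}(x_s)$. For $w \in \set{0, 1}$, let $g^w$ be the value of $g_{\hat{f}}(x_s)$. By convexity,
\begin{align*}
  A'(0) \leq A(1) - A(0) \leq A'(1)\,, \qquad
  g^0 \leq M(1) - M(0) \leq g^1\,.
\end{align*}
The Gibbs distributions at any two values $w \in [0, 1]$ are within a factor of $e^3$ of each other, and hence so are the variances. So $A''(w) \leq e^3 (A'(1) - A'(0))$. Since $1 + 2 e^3 \leq 42$, for both $w \in \set{0, 1}$ we get
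\begin{align}
  A'(w) - g^w + 2 A''(w)
  \leq \big(\Gamma|_{W_s = 1} - \Gamma|_{W_s = 0}\big) + (g^1 - g^0) + 42 \big(A'(1) - A'(0)\big)\,.
  \label{eq:one coordinate}
\end{align}
The left-hand side at $w = W_s$, multiplied by $P$, has expectation $D_t(x_s)$.

Let $\xi_s = (W_s - P) / (1 - P)$. Given $P$, these variables are independent, centered, and in $[-1, 1]$. For any function $h$ on $\set{0, 1}$, the mean of $\xi_s h(W_s)$ given $P$ is $P (h(1) - h(0))$. So \eqref{eq:one coordinate} yields
\begin{align*}
  D_t(x_s) \leq \Eb{\xi_s \Gamma} + \Eb{\xi_s g_{\hat{f}}(x_s)} + 42 \, \Eb{\xi_s g_{f'}(x_s)}\,.
\end{align*}
Take any vector $u \geq 0$ that depends only on the history. By the maximal inequality on $\cG$,
\begin{align*}
  \bar{\mathbb{E}}\Big[\sup_{f \in \cF} \sum_{s < t} u_s \xi_s g_f(x_s)\Big]
  \leq 3 \|u\|_2 \sqrt{2 \log |\cG|} + 4 \eps \|u\|_1
  \leq 6 \|u\|_2 \sqrt{\Lambda}\,.
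\end{align*}
Therefore,
\begin{align}
  \sum_{s < t} u_s D_t(x_s)
  \leq \bar{\mathbb{E}}\Big[\Gamma \sum_{s < t} u_s \xi_s\Big] + 258 \|u\|_2 \sqrt{\Lambda}\,.
  \label{eq:weighted}
\end{align}
The sum $\sum_s u_s \xi_s$ is centered with variance at most $\|u\|_2^2$, and $\Gamma$ lies in an interval of length $\Lambda$. So the first term on the right is at most $\|u\|_2 \Lambda / 2$. The choice $u_s = D_t(x_s)_+$ proves the first claim.

For the second claim, let all $u_s = 1$ and $\gamma(p) = \bar{\mathbb{E}}[\Gamma \mid P = p]$. The variable $\Gamma$ depends on $P$ only through $W$. Differentiating the product measure gives $\gamma'(p) = \sum_{s < t} \bar{\mathbb{E}}[\Gamma|_{W_s = 1} - \Gamma|_{W_s = 0} \mid P = p]$. So the first term on the right of \eqref{eq:weighted} equals
\begin{align*}
  4 \int_{1/4}^{1/2} p \, \gamma'(p) \dif p
  = 2 \gamma(1/2) - \gamma(1/4) - 4 \int_{1/4}^{1/2} \gamma(p) \dif p
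  \leq 2 \Lambda\,,
\end{align*}
where the last step is by \eqref{eq:gamma}.
\end{proof}

\subsubsection*{Discrepancy at the Next Context}

Let $\cH$ consist of the zero function and all functions $(g_b - g_a + (g_b - g_c)^2) / 12$ with $a, b, c \in \cG$. These take values in $[-1, 1]$, and $\log |\cH| \leq 3 \Lambda$. Replacing $\hat{f}$ by its net point in the definition of $D_t$ gives a function $12 h_t$. Here $h_t$ is in the convex hull of $\cH$, is determined by the past, and satisfies $|D_t - 12 h_t| \leq 4 \eps$.

By \cref{lem:past}, $\sum_{s < t} h_t(x_s)_+^2 \leq C \Lambda^2$. So \cref{lem:transfer} in \cref{app:smooth} gives
\begin{align*}
  \sum_{t = 1}^n \E{D_t(x_t)} \leq C \Lambda \iota^2 \sqrt{n / \sigma}\,.
\end{align*}
This proves the general claim.

Now let the contexts be i.i.d. A linear functional on the convex hull of $\cH$ is maximized on $\cH$. So, for $t \geq 2$, the maximal inequality gives
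\begin{align*}
  \E{h_t(x_t) - \frac{1}{t - 1} \sum_{s < t} h_t(x_s)}
  \leq \E{\max_{h \in \cH} \Big(\int h \dif \mu - \frac{1}{t - 1} \sum_{s < t} h(x_s)\Big)}
  \leq \sqrt{\frac{6 \Lambda}{t - 1}}\,.
\end{align*}
With the second claim of \cref{lem:past}, this yields $\E{D_t(x_t)} \leq 2 \Lambda / (t - 1) + C \sqrt{\Lambda / (t - 1)}$. We sum over $t$ and use $D_1 \leq 6$, which completes the proof.


\section{Proofs of \cref{thm:net,thm:main}}
\label{app:regret}

\subsubsection*{Proof of \cref{thm:net}}

Let $r_t = V_{f_*}(x_t) - f_*(x_t, I_t) \geq 0$ and $e_t = f_t(x_t, I_t) - f_*(x_t, I_t)$. The function $\psi(v) = - (2 - v)^2$ has slope in $[2, 4]$ on $[0, 1]$. Since $f_t(x_t, I_t) = V_{f_t}(x_t)$,
\begin{align*}
  2 r_t \leq \psi(V_{f_*}(x_t)) - \psi(f_*(x_t, I_t)) \leq - g_{f_t}(x_t) + 4 |e_t|\,.
\end{align*}
We multiply by $2 P_t \in [1/2, 1]$ and get
\begin{align}
  r_t \leq - 2 P_t \, g_{f_t}(x_t) + 4 |e_t|\,.
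  \label{eq:decomposition}
\end{align}

Let $\pi_s(x)$ be the greedy arm of $f_s$ in context $x$, and define
\begin{align*}
  Q_t(f) = \sum_{s < t} q_s(f)\,, \qquad
  q_s(f) = \int p_s(x) \big(f(x, \pi_s(x)) - f_*(x, \pi_s(x))\big)^2 \dif \mu(x)\,.
\end{align*}
Given the past and $f_s$, the context $x_s$ has density $p_s$. We apply \eqref{eq:mgf} with $u = 1$ and use $e^{- y / 2} \leq 1 - y / 4$ on $[0, 1]$. This shows that the conditional mean of $e^{- \ell_s(f)}$ is at most $e^{- q_s(f) / 4}$. Hence $\mathbb{E}[e^{Q_t(f) / 4 - L_t(f)}] \leq 1$ for any fixed $f$. Passing from $f$ to $f^\circ$ changes the exponent by at most $3 n \eps \leq 1$. So, by the maximal inequality,
\begin{align}
  \E{Q_t(f_t)} \leq 4 \, \E{L_t(f_t)} + 4 \Lambda\,.
  \label{eq:fit}
\end{align}

Next we apply \cref{lem:decoupling} in \cref{app:smooth} to each realization, with $\theta_t = \theta_{f_t} - \theta_{f_*}$, $v_t(x) = \phi(x, \pi_t(x))$, and $\eta = \lambda / 8$. After taking expectations and using \eqref{eq:fit}, we have
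\begin{align*}
  4 \sum_{t = 1}^n \E{|e_t|}
  \leq \frac{\lambda}{2} \sum_{t = 1}^n \big(1 + \E{Q_t(f_t)}\big) + \frac{96 K \iota}{\lambda \sigma}
  \leq 2 \lambda \sum_{t = 1}^n \E{L_t(f_t)} + 3 \lambda n \Lambda + \frac{96 K \iota}{\lambda \sigma}\,.
\end{align*}
We substitute this into the sum of \eqref{eq:decomposition} over $t$. The claim follows from \cref{thm:optimism}.

\subsubsection*{Proof of \cref{thm:main}}

We reduce to a finite set of contexts. The context $x_t$ can be generated by rejection sampling: draw proposals $x \sim \mu$ and accept each with probability $\sigma p_t(x)$. Each trial succeeds with probability $\sigma$.

Let $k = \lceil 2 \sigma^{-1} \log n \rceil$ and $m = n (n k)^2$, and consider the following modified process. Before round $1$, draw a pool of $m$ i.i.d.\ contexts from $\mu$. In each round, draw $k$ proposals from the pool, uniformly with replacement. Use the first accepted proposal, or the last proposal if none is accepted.

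The two processes can be coupled so that they agree, unless some pool index is drawn twice or some round has no accepted proposal. This has probability at most $(n k)^2 / m + n (1 - \sigma)^k \leq 2 / n$. So their expected regrets differ by at most $2$.

Now condition on the pool. In any round, given the past, each index is used with probability at most $k / m$. So the modified process is an instance of our setting in which $\cX$ is the pool, the base measure is its empirical distribution, and the smoothness parameter is $1 / k$. On the pool, $\cF$ has a $1 / (8 n^2)$-net that contains $f_*$ and has at most $1 + (8 K m n^2)^d$ elements. Thus $\Lambda = O(d \log(K n / \sigma))$, and \cref{thm:net} gives
\begin{align*}
  R(n) = \tilde{O}\left(\lambda n d + \frac{K}{\lambda \sigma} + d \sqrt{n / \sigma}\right)\,.
\end{align*}
If $\lambda < 1$, this is the claimed bound. If $\lambda = 1$, then $K d / \sigma \geq n$, and the claim follows from $R(n) \leq n$.

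When $\sigma = 1$, every proposal is accepted and we can take $k = 1$. The contexts are then i.i.d.\ given the pool. So the last term becomes $\sqrt{d n} + d$, which is $O(\sqrt{d n})$ in the non-trivial case $d \leq n$.


\section{Proof of \cref{thm:lower}}
\label{app:lower}

The contexts are the nodes of $d$ infinite $K$-ary trees, together with a dummy context. A model selects one infinite path from the root of each tree. It predicts $1$ for $(x, i)$ if a selected path leaves node $x$ by its $i$-th edge, and $0$ otherwise. Rewards are deterministic.

On any $m$ contexts, the predictions in one tree are determined by the deepest of these contexts that lies on the path, if any, and by the edge taken there. This leaves at most $K m + 1 \leq 2 K m$ possibilities per tree. So the class has dimension $d$.

Draw the edges of the paths of $f_*$ independently and uniformly. Let $J = \lceil \sqrt{n / (\sigma K d)} \rceil$. Since $n \geq K d / \sigma$, we have
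\begin{align*}
  1 / \sigma \leq J \leq \min \{n, \, 2 \sqrt{n / (\sigma K d)}\}\,.
\end{align*}
The measure $\mu$ puts mass $1 / 2$ on the dummy, and mass $1 / (2 J d)$ on each of the first $J$ nodes of each path.

There are $J$ stages of $\tau = \lfloor n / J \rfloor \geq n / (2 J)$ rounds. In stage $j$, the $j$-th node of each path has probability $q = 1 / (2 \sigma J d)$, and the dummy has the remaining probability. Any leftover rounds show the dummy. These distributions are valid because $d q \leq 1$. Their densities are at most $1 / \sigma$ because $\sigma \leq 1 / 2$.

Fix one of the $J d$ nodes. Its number of visits $X$ is binomial with mean $\nu = \tau q \in [K / 16, K / 2]$. Its rewarding arm is uniform. This arm is independent of the earlier stages, of all contexts in the current stage, and of the other trees. So the $v$-th visit finds it with probability at most $v / K$. With $b = \lfloor K / 2 \rfloor$, the expected regret at this node is therefore at least
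\begin{align*}
  \frac{1}{2} \E{\min \set{X, b}}
  \geq \frac{1}{2} \E{X - \frac{X^2}{4 b}}
  \geq \frac{\nu}{2} \left(1 - \frac{1 + \nu}{4 b}\right)
  \geq \frac{3 \nu}{16}
  \geq \frac{3 K}{256}\,,
\end{align*}
where we used $\E{X^2} \leq \nu + \nu^2$ and $1 + \nu \leq 5 b / 2$. The total regret is at least $3 K J d / 256 \geq 0.01 \sqrt{K d n / \sigma}$ on average over the paths, and hence for some choice of them.


\section{From Past Contexts to the Next Context}
\label{app:smooth}

The first lemma is deterministic. It is the elliptical potential argument, applied separately at each context.

\begin{lemma}
\label{lem:decoupling} Let $p_1, \dots, p_n \leq 1 / \sigma$ be densities. Let $\theta_t, v_t: \cX \to \realset^K$ satisfy $\|\theta_t\|_2^2 \leq 4 K$, $\|v_t\|_2 \leq 1$, and $|\langle \theta_t, v_t \rangle| \leq 1$ pointwise. Then for any $\eta \in (0, 1]$,
\begin{align*}
  \sum_{t = 1}^n \int p_t |\langle \theta_t, v_t \rangle| \dif \mu
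  \leq \eta \sum_{t = 1}^n \Big(1 + \sum_{s < t} \int p_s \langle \theta_t, v_s \rangle^2 \dif \mu\Big) + \frac{3 K \iota}{\eta \sigma}\,.
\end{align*}
\end{lemma}
\begin{proof}
Fix a context and omit it from the notation. Let $\Sigma_t = I / (4 K) + \sum_{s < t} p_s v_s v_s^\top$ and $a_t = p_t v_t^\top \Sigma_t^{-1} v_t$. Then
\begin{align*}
  \sum_{t = 1}^n \min \set{1, a_t}
  \leq 2 \sum_{t = 1}^n \log(1 + a_t)
  = 2 \log \frac{\det \Sigma_{n + 1}}{\det \Sigma_1}
  \leq 2 K \iota\,.
\end{align*}
If $a_t \leq 1$, the Cauchy-Schwarz and AM-GM inequalities give
\begin{align*}
  p_t |\langle \theta_t, v_t \rangle|
  \leq \sqrt{\theta_t^\top \Sigma_t \theta_t} \sqrt{p_t a_t}
  \leq \eta \, \theta_t^\top \Sigma_t \theta_t + \frac{a_t}{4 \eta \sigma}\,.
\end{align*}
If $a_t > 1$, we use $p_t |\langle \theta_t, v_t \rangle| \leq 1 / \sigma$. In both cases, $p_t |\langle \theta_t, v_t \rangle| \leq \eta \, \theta_t^\top \Sigma_t \theta_t + \min \set{1, a_t} / (\eta \sigma)$. The claim follows by summing over $t$ and integrating a pointwise bound, since $\theta_t^\top \Sigma_t \theta_t \leq 1 + \sum_{s < t} p_s \langle \theta_t, v_s \rangle^2$.
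\end{proof}

The second lemma applies to the convex hull of a finite class. We treat each level set separately. At level $\zeta$, both the number of past contexts in the set and the cost of describing it scale as $\zeta^{-2}$.

\begin{lemma}
\label{lem:transfer} Let $\cH$ be a finite class of functions $\cX \to [-1, 1]$ and $B \geq 1$. For each $t$, let $h_t$ be in the convex hull of $\cH$, be determined before $x_t$ is drawn, and satisfy $\sum_{s < t} h_t(x_s)_+^2 \leq B$. Then
\begin{align*}
  \sum_{t = 1}^n \E{h_t(x_t)} \leq C \iota^2 \sqrt{(B + \log |\cH|) \, n / \sigma}\,.
\end{align*}
\end{lemma}
\begin{proof}
We write $p_s(E) = \int_E p_s \dif \mu$. Fix $\zeta \in (0, 1]$ and let $r = \lceil 32 \zeta^{-2} \log(6 n) \rceil$. Let $\mathcal{E}$ be the family of sets $\{x: \tilde{h}(x) \geq \zeta / 2\}$, where $\tilde{h}$ is an average of $r$ members of $\cH$. This family is not random and $|\mathcal{E}| \leq |\cH|^r$.

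Fix $t$ and the past, including $p_t$. Let $\tilde{h}$ be the average of $r$ independent draws from a distribution on $\cH$ with mean $h_t$. Call a context \emph{bad} if $|\tilde{h}(x) - h_t(x)| > \zeta / 4$. By Hoeffding's inequality, each context is bad with probability at most $1 / (3 n)$. So the number of bad contexts among $x_1, \dots, x_{t - 1}$, plus $n$ times the $p_t$-probability of a bad context, has mean less than $1$.

Choose $\tilde{h}$ for which this quantity is less than $1$, and let $E_t \in \mathcal{E}$ be the corresponding set. Then
\begin{align}
  p_t(h_t \geq \zeta) \leq p_t(E_t) + \frac{1}{n}\,, \qquad
  \sum_{s < t} \mathbf{1}\{x_s \in E_t\}
  \leq \sum_{s < t} \mathbf{1}\{h_t(x_s) \geq \zeta / 4\}
  \leq \frac{16 B}{\zeta^2}\,.
  \label{eq:level set}
\end{align}
For any fixed set $E$, the conditional mean of $\exp[p_s(E) / 2 - \mathbf{1}\{x_s \in E\}]$ is at most $1$. So the maximal inequality over $\mathcal{E}$ and \eqref{eq:level set} give
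\begin{align*}
  1 + \E{\sum_{s < t} p_s(E_t)}
  \leq 1 + \frac{32 B}{\zeta^2} + 2 r \log |\cH|
  \leq \frac{B'}{\zeta^2}\,, \qquad
  B' = C \iota (B + \log |\cH|)\,.
\end{align*}
Now we apply \cref{lem:decoupling} with $K = 1$, $v_t = 1$, $\theta_t$ equal to the indicator of $E_t$, and $\eta = \zeta \sqrt{\iota / (\sigma n B')}$. Together with \eqref{eq:level set}, this gives
\begin{align*}
  \sum_{t = 1}^n \prob{h_t(x_t) \geq \zeta}
  \leq 1 + \frac{4}{\zeta} \sqrt{B' n \iota / \sigma}\,.
\end{align*}
If $\eta > 1$, the right-hand side exceeds $n$ and the inequality is trivial. Finally, we use
\begin{align*}
  \E{h_t(x_t)} \leq \frac{1}{n} + \int_{1 / n}^1 \prob{h_t(x_t) \geq \zeta} \dif \zeta\,,
\end{align*}
sum over $t$, and note that $\int_{1 / n}^1 \zeta^{-1} \dif \zeta \leq \iota$.
\end{proof}

\end{document}
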